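\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Adv}{\mathsf{A}}
\newcommand{\Sw}{\mathsf{S}}
\newcommand{\OPT}{\mathrm{OPT}}
\DeclareMathOperator*{\argmax}{argmax}

\title{Which Mean-based Learners Are Hardest to Strategize Against?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Does an optimizer's long-run utility depend on which mean-based algorithm his opponent runs? Deng, Schneider and Sivan showed that the value $U^*$ of a control problem is what a non-adaptive optimizer can guarantee against all such algorithms at once. We study the algorithms one at a time, allow the optimizer to adapt, and determine how learning rules based on cumulative rewards compare. One rule concedes no more than another in almost every game if and only if it is obtained from the other by randomly shifting and rescaling the cumulative rewards. In particular, $U^*$ is the exact value against a rule in almost every game if and only if the rule is a form of Follow-the-Perturbed-Leader, as Multiplicative Weights is. For every other rule, including lazy gradient descent and the Tsallis and log-barrier algorithms, there is a game in which $U^*$ equals the Stackelberg value and the optimizer nevertheless exceeds it by an amount linear in the horizon.
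\end{abstract}

\section{Introduction}

An \emph{optimizer} and a \emph{learner} play a bimatrix game for $T$ rounds. Many no-regret algorithms that the learner might use are \emph{mean-based} \citep{BMSW18}: they rarely play an action whose cumulative reward is far from the best. \citet{DSS19} showed that such a learner can be manipulated into conceding more than the Stackelberg value $V$ per round. They also proved that the most a non-adaptive optimizer can guarantee against the whole class is $U^*$ per round, where $U^*$ is the value of a control problem.

The upper bound in that theorem is enforced by a learner built for the purpose. She knows the optimizer's utilities and strategy, and among her nearly best actions she picks the one that hurts him most. This leaves the usual algorithms unaccounted for. Does Multiplicative Weights hold the optimizer to $U^*$? Does gradient descent? If they differ, when is one algorithm safer than another?

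\paragraph{Our results.}
We consider learners who play the distribution $Q(\eta\sigma)$. Here $\sigma$ is the vector of cumulative rewards, $\eta$ is a learning rate, and $Q$ is a \emph{rule}, specified consistently for every number of actions (Definition~\ref{def:rule}). The standard forms of Follow-the-Perturbed-Leader and Follow-the-Regularized-Leader (FTRL) are rules. We work in \emph{regular} games. These include all games satisfying the spanning assumption of \citet{DSS19}, and also almost every game of every size. In a regular game the best average utility of an adaptive optimizer against $Q$ converges to a value $U_Q\ge U^*$ (Theorem~\ref{thm:value}).

Call $R$ a \emph{blur} of $Q$ if $R(x)=\E\,Q((x+\xi)/\tau)$ for a random offset $\xi$ and a random temperature $\tau\ge0$, where $\tau=0$ means playing the leader. Our main result (Theorem~\ref{thm:main}) is that
\[
U_R\le U_Q\ \text{ in every regular game}\qquad\Longleftrightarrow\qquad R\text{ is a blur of }Q.
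\]
When $R$ is not a blur of $Q$, we construct a game with $V=U^*=U_Q<U_R$. We obtain the following answers to the questions above.
\begin{enumerate}
\item Every perturbed leader holds every adaptive optimizer to $U^*T+o(T)$, without knowing the game (Theorem~\ref{thm:blur}). Under the spanning assumption, Multiplicative Weights concedes at most $U^*T+O(\sqrt T)$ (Theorem~\ref{thm:mw}).
\item No other rule holds the optimizer to $U^*$ in all regular games (Corollary~\ref{cor:exact}). In particular, FTRL with the Euclidean, Tsallis or log-barrier regularizer can be manipulated in games where Multiplicative Weights cannot (Corollary~\ref{cor:examples}).
\item Two rules have the same value in all regular games only when both are perturbed leaders, or when they differ by a constant factor in the learning rate (Corollary~\ref{cor:equiv}).
\end{enumerate}

Most of the work goes into the separating game. If $R$ is not a blur of $Q$, a finite list of reward vectors witnesses this. The witness is useful only if the optimizer is made to visit the whole list at one offset and one scale, and a bimatrix game has no memory with which to make him do so. We add learner actions whose cumulative rewards act as a clock, and we show by a potential argument that tampering with the clock does not pay.

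\paragraph{Comparison to prior work.}
Item 1 strengthens the upper bound in the control theorem of \citet[Section~4.2]{DSS19}. The learner is one fixed no-regret algorithm, the optimizer may adapt, and the spanning assumption, which forces him to have more actions than the learner, is weakened to a generic condition. Item 2 shows that no larger class of rules has this property.

The closest later work is that of \citet{ACS24}, who compare algorithms through their asymptotic menus of achievable outcomes. They show that all no-swap-regret algorithms have the same menu. They also show, for one particular learner utility matrix, that every FTRL algorithm has the menu given by the control problem. By item 2, the latter statement does not extend to general games. \citet{MMSS22} show that a learner with linear swap regret can be manipulated in some game. Our construction must in addition prevent the manipulation of a second mean-based learner in the same game.

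\paragraph{Other related work.}
\citet{ADD24} study continuous-time planning against Multiplicative Weights. For the computational complexity of planning, see also \citet{ADR25}, \citet{Overman26} and \citet{SV26b}. In zero-sum games the optimizer's surplus is sublinear, and \citet{SV26a} study how it depends on the regularizer.

The relation between perturbation \citep{KV05} and regularization is studied by \citet{HS02} and \citet{ALST14}. That the log-barrier and Tsallis rules are not perturbed leaders is due to \citet{HS02} and \citet{KT19}, respectively. Our finite witnesses adapt the separation argument of \citet{MR90} for random utility models. The form of the main theorem recalls the comparison of experiments of \citet{Blackwell53}, and the clock is in the spirit of the self-stabilizing rings of \citet{Dijkstra74}.

\section{Model and Preliminaries}

\subsection{Games and the control problem}

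The optimizer has a set $\A$ of $M$ actions and the learner has the actions $[N]$. The utilities $u_O,u_L:\A\times[N]\to[-1,1]$ extend linearly to mixed strategies. For $\alpha\in\Delta(\A)$, let $v(\alpha)=(u_L(\alpha,j))_{j\in[N]}$. We call $\argmax_j v(\alpha)_j$ a \emph{best-response set}. The Stackelberg value $V$ is the maximum of $u_O(\alpha,j)$ over pairs in which $j$ is a best response to $\alpha$. Unless marked otherwise, $\|\cdot\|$ is the maximum norm.

A \emph{path} of length $S$ from $\xi\in\R^N$ is a piecewise constant control $\alpha:[0,S]\to\Delta(\A)$ together with its \emph{scores} $x(t)=\xi+\int_0^t v(\alpha(s))\,ds$. Let
\[
w_*(S,\xi)=\sup\ \frac1S\int_0^S\ \max_{j\in\argmax x(t)}u_O(\alpha(t),j)\,dt,
\]
where the supremum is over such paths. By scaling, $w_*(S,0)$ does not depend on $S$. This number is the value $U^*$ of \citet{DSS19}. Constant controls show that $V\le U^*$.

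\begin{definition}
A game is \emph{spanning} if the vectors $v(a)$, $a\in\A$, positively span $\R^N$. It is \emph{regular} if, for every best-response set $J$, the restrictions $v(a)|_J$ together with $\pm\one$ positively span $\R^J$.
\end{definition}

Spanning games are regular. Almost every $M\times N$ game is regular as well. Indeed, suppose the condition fails for the best-response set $J$ of $\alpha$. Then some nonzero $w\in\R^J$ satisfies $w\cdot\one=0$ and $w\cdot v(a)|_J\ge0$ for all $a$. Since $w\cdot v(\alpha)|_J=0$, equality holds on the support of $\alpha$. Fix $j_0\in J$ and consider the matrix $u_L(a,j)-u_L(a,j_0)$, with $a$ in this support and $j\in J\setminus\{j_0\}$. Both its left kernel and its right kernel are nontrivial, which happens only on a null set of games.

Some hypothesis of this kind is needed. If $u_L\equiv0$, then $U^*$ is the largest entry of $u_O$, while all the learners below play uniformly.

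\subsection{Learning rules}

\begin{definition}[Rule]\label{def:rule}
A \emph{rule} is a family of continuous maps
\[
Q^N:[-\infty,\infty)^N\setminus\{(-\infty,\dots,-\infty)\}\to\Delta([N]),\qquad N\ge1,
\]
which commute with permutations, are invariant under adding multiples of $\one$, and satisfy the following.
\begin{enumerate}
\item[(a)] $Q^N_j(x)>0$ if $x_j=\max x$, and $Q^N_j(x)=0$ if $x_j=-\infty$.
\item[(b)] Unplayed actions can be deleted: if $Q^N_N(x)=0$, then $Q^N(x)=(Q^{N-1}(x_1,\dots,x_{N-1}),0)$.
\end{enumerate}
\end{definition}

We drop the superscript when it is clear. Following the leader after adding i.i.d.\ atomless noise is a rule. Standard Gumbel noise gives Multiplicative Weights, $Q_j(x)\propto e^{x_j}$. FTRL with a regularizer $\sum_j\psi(y_j)$ is a rule when $\psi$ is strictly convex, lower semicontinuous on $[0,1]$ and finite on $(0,1]$. In that case $Q_j(x)=F(x_j-\lambda)$, where $F(u)=\argmax_{y\in[0,1]}(uy-\psi(y))$ and $\lambda$ normalizes. The choices $\psi(y)=y^2/2$, $-y^q$ with $0<q<1$, and $-\ln y$ give lazy gradient descent, the Tsallis rule and the log-barrier rule.

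In the coordinates $(e^{x_j-\max x})_j$ the domain of $Q^N$ is compact. This has three consequences for each fixed $N$.
\begin{enumerate}
\item[(F1)] On $\R^N$ we have $\|Q(x)-Q(x')\|_1\le\omega(\|x-x'\|)$ for a nondecreasing $\omega$ with $\omega(0+)=0$. Replacing by $-\infty$ some scores that trail the maximum by at least $D$ changes $Q$ by $o(1)$ as $D\to\infty$, uniformly in $x$.
\item[(F2)] There is $\beta>0$ such that $Q_j(x)\ge\beta$ whenever $x_j=\max x$.
\item[(F3)] For $n<N$ and $\delta>0$ there is $L_0$ such that, on $\R^N$,
\[
\sum_{j\le n}\bigl|Q^N_j(x)-Q^n_j(x_1,\dots,x_n)\bigr|\le\delta+L_0\sum_{j>n}Q^N_j(x).
\]
\end{enumerate}
If (F3) failed, there would be a sequence along which the last sum tends to $0$ while the left side exceeds $\delta$. At a limit point the maximum is attained among the first $n$ scores by (a), and the left side vanishes by (b), a contradiction.

Fix learning rates $\eta=\eta_T$ with $\eta\to0$ and $\eta T\to\infty$. In round $t$ a learner using $Q$ draws her action from $Q(\eta\sum_{s<t}v(a^s))$ with fresh randomness, where $a^s$ is the optimizer's action in round $s$. By (F1) she is mean-based. Let $\OPT_T(Q)$ be the largest expected total utility of an adaptive optimizer against her.

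For $\tau>0$ write $Q_{[\tau]}(x)=Q(x/\tau)$, and let $Q_{[0]}(x)$ be the uniform distribution on $\argmax x$.

\begin{definition}[Blur]
The map $R^n$ is a \emph{blur} of $Q^n$ if there is a random pair $(\tau,\xi)\in[0,\infty)\times\R^n$ such that
\[
R^n(x)=\E\,Q^n_{[\tau]}(x+\xi)\qquad\text{for all }x\in\R^n.
\]
It is a \emph{perturbed leader} if this holds with $\tau\equiv0$. A rule $R$ is a blur of $Q$, or a perturbed leader, if the corresponding property holds for every $n$.
\end{definition}

The joint law of $\tau$ and the coordinates of $\xi$ is arbitrary.

\section{Playing against blurred learners}

\subsection{The value of a rule}

The \emph{$Q$-average} of a path is $\frac1S\int_0^S u_O(\alpha(t),Q(x(t)))\,dt$. Let $w_Q(S,\xi)$ be its supremum over paths of length $S$ from $\xi$. The next lemma says that a favorable starting point is worth nothing in the long run. Its proof is in the appendix.

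\begin{lemma}\label{lem:offset}
In a regular game, for every rule $Q$, the limit $U_Q=\lim_{S\to\infty}w_Q(S,0)$ exists and $U_Q\ge U^*$. For every $\xi\in\R^N$,
\[
\limsup_{S\to\infty}w_Q(S,\xi)\le U_Q\qquad\text{and}\qquad\limsup_{S\to\infty}w_*(S,\xi)\le U^*.
\]
\end{lemma}

A closed path can be repeated, so its $Q$-average is at most $U_Q$ wherever it starts.

\begin{theorem}\label{thm:value}
In a regular game, $\OPT_T(Q)=U_QT+o(T)$, and a non-adaptive optimizer can obtain $U_QT-o(T)$.
\end{theorem}
\begin{proof}
The optimizer's expected utility is the expectation of
\begin{equation}\label{eq:sum}
\sum_{t=1}^T u_O\Bigl(a^t,\,Q\bigl(\eta\textstyle\sum_{s<t}v(a^s)\bigr)\Bigr).
\end{equation}
Given any action sequence, hold each $a^t$ for time $\eta$. This gives a path of length $\eta T$ from the origin, and \eqref{eq:sum} is within $T\omega(\eta)$ of $T$ times its $Q$-average. The upper bound follows.

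Conversely, take a path of length $\eta T$ from the origin and let $\alpha^t$ be its average control on $[\eta(t-1),\eta t]$. Choose $a^t$ to maximize the deficit $\sum_{s\le t}\alpha^s_a-|\{s<t:a^s=a\}|$. After each choice the deficits exceed $-1$ and sum to zero, so their $\ell_1$ norm is at most $2M$. The learner's distribution in round $t$ is therefore within $\omega(2M\eta)$ of $q_t=Q(x(\eta(t-1)))$. Summation by parts gives
\[
\Bigl|\sum_t\bigl(u_O(a^t,q_t)-u_O(\alpha^t,q_t)\bigr)\Bigr|\le2M\bigl(1+T\omega(\eta)\bigr).
\]
Hence \eqref{eq:sum} is within $o(T)$ of $T$ times the $Q$-average, uniformly over paths.
\end{proof}

\subsection{Holding the optimizer to the control value}

\begin{theorem}\label{thm:blur}
Consider a regular game with $N$ learner actions. If $R^N$ is a blur of $Q^N$, then $U_R\le U_Q$. If $R^N$ is a perturbed leader, then $U_R=U^*$.
\end{theorem}
\begin{proof}
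Take a sequence of paths from the origin, of lengths $S\to\infty$, whose $R$-averages tend to $U_R$. By Fubini's theorem each $R$-average is the expectation of
\[
\frac1S\int_0^Su_O\bigl(\alpha(t),Q_{[\tau]}(x(t)+\xi)\bigr)\,dt.
\]
This quantity is at most $w_Q(S/\tau,\xi/\tau)$ if $\tau>0$, and at most $w_*(S,\xi)$ if $\tau=0$. Lemma~\ref{lem:offset} and the reverse Fatou lemma give $U_R\le\Pr[\tau>0]\,U_Q+\Pr[\tau=0]\,U^*$. Both claims follow, since $U^*\le\min(U_Q,U_R)$.
\end{proof}

In a spanning game, $\{v(\alpha):\alpha\in\Delta(\A)\}$ contains a cube $[-d_G,d_G]^N$ with $d_G>0$. The same argument then gives a bound at every horizon.

\begin{theorem}\label{thm:mw}
In a spanning game, an adaptive optimizer playing against Multiplicative Weights has expected utility at most
\[
U^*T+\frac{2(1+\ln 2N)}{d_G\,\eta}+\eta T.
\]
For $N\ge2$ and $\eta=\sqrt{(\ln N)/T}$, this is $U^*T+O(\sqrt{T\log N}/d_G)$.
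\end{theorem}
\begin{proof}
The point $\xi$ can be reached from the origin in time $\|\xi\|/d_G$. Prefixing this segment to a path shows that $Sw_*(S,\xi)\le SU^*+2\|\xi\|/d_G$. For standard Gumbel noise, $\Pr[\|\xi\|>t]\le2Ne^{-t}$, so $\E\|\xi\|\le1+\ln2N$. The derivative of $Q$ in a direction $u$ has $\ell_1$ norm $\sum_jQ_j|u_j-Q\cdot u|\le\|u\|$, so we may take $\omega(\eta)=\eta$. Now bound \eqref{eq:sum} as in Theorem~\ref{thm:value}, with $S=\eta T$, and average over $\xi$.
\end{proof}

\section{Playing against learners that are not blurs}

We now show that blurring is the only way for one rule to be safer than another in all games.

\begin{theorem}[Main theorem]\label{thm:main}
For rules $Q$ and $R$, the following are equivalent.
\begin{enumerate}
\item[(i)] $R$ is a blur of $Q$.
\item[(ii)] $U_R\le U_Q$ in every regular game.
\item[(iii)] $U_R\le U_Q$ in almost every game of every size.
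\end{enumerate}
If they fail, there is a spanning game, with no weakly dominated learner action, in which $V=U^*=U_Q<U_R$.
\end{theorem}

We have already shown that (i) implies (ii) and that (ii) implies (iii). In Sections~\ref{sec:test}--\ref{sec:game} we fix $n\ge2$ such that $R^n$ is not a blur of $Q^n$, and we construct the game.

\subsection{A finite test}\label{sec:test}

We use the following compactness lemma, proved in the appendix. It holds for any two rules and any $n\ge2$.

\begin{lemma}\label{lem:closure}
Let $(\tau_m,\xi_m)$ be random pairs in $[0,\infty)\times\R^n$ with $\max\xi_m=0$. Suppose that for every rational $x\in\R^n$ there are random points $x_m$ with $\|x_m-x\|\le1/m$ and $\E\,Q_{[\tau_m]}(x_m+\xi_m)\to R(x)$. Then the laws of $(\tau_m,\xi_m)$ are tight, and each of their weak limit points represents $R^n$ as a blur of $Q^n$.
\end{lemma}

\begin{lemma}\label{lem:test}
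There are $\delta>0$ and vectors $p^1,\dots,p^K,c^1,\dots,c^K\in\R^n$ such that $\sum_kc^k\cdot R(p^k)>0$, while
\begin{equation}\label{eq:test}
\sum_kc^k\cdot Q\bigl((\tilde p^k+\xi)/\tau\bigr)\le0\qquad\text{whenever }\tau>0,\ \xi\in\R^n\text{ and }\max_k\|\tilde p^k-p^k\|\le\delta.
\end{equation}
\end{lemma}
\begin{proof}
Enumerate the rational points as $p^1,p^2,\dots$. Let $C_m$ be the closed convex hull of the vectors $(Q((\tilde p^k+\xi)/\tau))_{k\le m}$ with $\tau>0$, $\xi\in\R^n$ and $\|\tilde p^k-p^k\|\le1/m$. If $(R(p^k))_{k\le m}$ belonged to $C_m$ for every $m$, Lemma~\ref{lem:closure} would make $R^n$ a blur of $Q^n$. So for some $m=K$ a linear functional $(c^k)$ is strictly larger at this vector than its supremum on $C_K$. Subtracting a multiple of $\one$ from $c^1$ makes the supremum zero.
\end{proof}

Put $P=6K$. We re-index the test by $k\in\mathbb Z_P$, with representatives $1,\dots,P$. The $s$-th pair goes to position $6s$, and the next five positions repeat its point with $c^k=0$. Thus \eqref{eq:test} still holds, and $c^k\ne0$ implies $6\mid k$ and $p^{k+1}=p^k$. We scale the $c^k$ so that
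\begin{equation}\label{eq:gain}
\sum_{k=1}^Pc^k\cdot R(p^k)=6P.
\end{equation}

\subsection{A clock}\label{sec:clock}

Assign to each $k\in\mathbb Z_P$ the \emph{symbol}
\[
\iota(k)=\begin{cases}\star&\text{if }k\equiv0\pmod 6,\\ \circ&\text{if }k\equiv3\pmod6,\\ k&\text{otherwise.}\end{cases}
\]
Let $I$ be the set of all $4K+2$ symbols. In the game, $\star$ will stand for the $n$ actions being tested, and every other symbol will be a single learner action.

The symbols form three \emph{registers} $I_h=\{\iota(k):k\equiv h\bmod3\}$. Register indices are always read modulo $3$. \emph{Mode} $k$ is the set $\M_k=\{\iota(k-2),\iota(k-1),\iota(k)\}$, which has one symbol from each register. Since $\iota(k)$ determines $k$ modulo $6$, and determines $k$ itself when $3\nmid k$, the $P$ modes are distinct.

A clock state is a pair $(y,z)\in\R^I\times\R^n$. Define
\[
m_h=\max_{i\in I_h}y_i,\qquad g_i=m_h-y_i\ \ (i\in I_h),\qquad r_h=\max y-m_h,\qquad\rho=r_0+r_1+r_2.
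\]
We call $g_i$ the \emph{gap} of $i$. The gaps record the mode, the $r_h$ record progress within it, and $\rho$ is the scale at which the clock runs.

Let $\kappa=2P-7\ge5$. Set $\kappa_k=5$ if $3\mid k$, and $\kappa_k=\kappa$ otherwise. Each mode has two \emph{moves}. A move has a velocity $(\dot y,\dot z)$ and an \emph{intended leader}.
\begin{itemize}
\item The \emph{advance} $\Adv_k$ has intended leader $\iota(k)$. Its velocity is $\dot z=p^{k+1}-p^k$ and $\dot y_i=s_h-\one[i\notin\M_k]$ for $i\in I_h$, where $(s_k,s_{k+1},s_{k+2})=(0,1,-1)$.
\item The \emph{switch} $\Sw_k$ has intended leader $\iota(k-2)$, which lies in $I_{k+1}$. Its velocity is $\dot z=0$, with $\dot y_i=0$ for $i\in\M_k$, $\dot y_{\iota(k+1)}=\kappa_{k+1}$, and $\dot y_i=-1$ otherwise.
\end{itemize}
So $\Adv_k$ hands the lead to the next register, and $\Sw_k$ updates that register. We write $\nu(a)$ for the $y$-velocity of a move $a$, and $\partial_a$ for the derivative along its full velocity.

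\paragraph{The intended cycle.}
For $0\le\eps<1$ we define a closed curve $y^\eps(t)$, $0\le t\le2P$, with one unit-length phase for each of $\Adv_1,\Sw_1,\dots,\Adv_P,\Sw_P$. It suffices to specify the $m_h$ and the gaps.

During $\Adv_k$, the triple $(m_k,m_{k+1},m_{k+2})$ moves linearly from $(0,-1,-\eps)$ to $(-\eps,0,-1)$. It stays there during $\Sw_k$.

The gap of $\iota(k)$ is zero during the six phases $\Adv_k,\dots,\Sw_{k+2}$. Let $k'$ be the next index with the same symbol, so that $k'=k+6$ if $3\mid k$ and $k'=k+P$ otherwise. The gap grows at rate $1$ during the following $2(k'-k)-7=\kappa_k$ phases, and returns linearly to zero during $\Sw_{k'-1}$.

In the phase of a move $a$, this curve has a constant velocity $\nu^\eps(a)$ with $\|\nu^\eps(a)-\nu(a)\|\le\eps$. At any fixed interior time of a phase, the intended leader exceeds every other symbol by at least $\eps$ once $\eps$ is small.

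\paragraph{Tolls.}
Let $B(y)=\sum_h|I_h|^{-1}\sum_{i\in I_h}g_i\ge0$. The \emph{toll} of a move $a$ of mode $k$ is
\[
\theta_a=\sum_{i\in\M_k}\nu(a)_i-\sum_h\frac1{|I_h|}\sum_{i\in I_h}\nu(a)_i.
\]
It equals $\partial_aB$ when the three register maxima are attained exactly on $\M_k$. This is the case inside each phase of the closed curve $y^0$, so
\begin{equation}\label{eq:tolls}
\sum_a\theta_a=0.
\end{equation}

\subsection{A potential for the clock}

For $\eps>0$, define the test payoffs $\pi_{\Adv_k}(z)=c^k\cdot Q^n(\eps^2z)$ and $\pi_{\Sw_k}(z)=0$.

\begin{lemma}\label{lem:potential}
There are constants $L$ and $C$ with the following property. For every $\eps>0$ there is a $C$-Lipschitz function $W:\R^I\times\R^n\to[0,\infty)$, invariant under adding multiples of $\one$ to $z$, such that at almost every $(y,z)$,
\[
\pi_a(z)-L\theta_a+\partial_aW(y,z)\le0
\]
for every move $a$ whose intended leader is the largest coordinate of $y$.
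\end{lemma}
\begin{proof}
All constants in this proof are independent of $\eps$, and all functions have the stated invariance.

\medskip\noindent\textbf{Step 1 (One test).}
Let $\lambda=\sum_k\|c^k\|/\delta$. For $r\ge0$ put
\[
H_k(z,r)=\sup_{z'\in\R^n}\bigl\{r\,c^k\cdot Q^n(\eps^2z')-\lambda\|z-z'\|\bigr\}.
\]
This function is $\lambda$-Lipschitz in $z$, is convex and $\|c^k\|$-Lipschitz in $r$, and vanishes at $r=0$. It is identically zero if $c^k=0$. Taking $z'=z$ gives $H_k(z,r)\ge r\,\pi_{\Adv_k}(z)$. By convexity,
\begin{equation}\label{eq:slope}
H_k(z,r)-H_k(z,r')\ge(r-r')\,\pi_{\Adv_k}(z)\qquad(r\ge r'\ge0).
\end{equation}
Moreover,
\begin{equation}\label{eq:cycle}
\sum_{l=1}^PH_l(\xi+\rho p^l,\rho)\le0\qquad(\xi\in\R^n,\ \rho\ge0).
\end{equation}
To see this for $\rho>0$, choose a point $z'_l$ in each supremum. If every $z'_l$ is within $\delta\rho$ of $\xi+\rho p^l$, apply \eqref{eq:test}. Otherwise a single penalty already exceeds $\rho\sum_l\|c^l\|$.

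\medskip\noindent\textbf{Step 2 (The remaining tests).}
For $k=1,\dots,P$ define the following functions of $(r_0,r_1,r_2,z)\in[0,\infty)^3\times\R^n$:
\begin{align*}
\xi_k&=z-\rho p^{k+1}+r_{k+1}(p^{k+1}-p^k),\\
\phi_k&=H_k(z,r_{k+1})+\sum_{l=k+1}^PH_l(\xi_k+\rho p^l,\rho).
\end{align*}
There is a constant $C_1$ such that each $\phi_k$ is $C_1$-Lipschitz and $|\phi_k|\le C_1\rho$.

Suppose $r_k=r_{k+1}=0$. Then $r_{k+2}=\rho$ and $\xi_k=\xi_{k+1}=z-\rho p^{k+1}$. Hence $\phi_{k+1}=\phi_k$ if $k<P$. If $k=P$, then $\phi_1\le0=\phi_P$ by \eqref{eq:cycle}. If we only know that $r_{k+1}=0$, comparison with the point at which $r_k$ is replaced by $0$ gives $\phi_{k+1}\le\phi_k+2C_1r_k$. The functions $f_k=\phi_k+2C_1(\rho+r_k)$ are therefore nonnegative, and for every $k\in\mathbb Z_P$,
\begin{equation}\label{eq:handover}
f_{k+1}\le f_k\qquad\text{whenever }r_{k+1}=0.
\end{equation}

\medskip\noindent\textbf{Step 3 (The potential).}
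Let $\chi_q=\kappa$ if $3\mid q$, and $\chi_q=1$ otherwise. For $q\in\mathbb Z_P$ put
\[
D_q=\chi_q\bigl(g_{\iota(q-2)}+g_{\iota(q-1)}+\kappa\,g_{\iota(q)}\bigr),\qquad F_q=f_q-\Lambda D_q,
\]
where $\Lambda$ is an upper bound on $|\partial_af_q|+|\pi_a|$ for all $a$ and $q$. Thus $F_q$ accounts for the tests that remain in mode $q$, less a charge for the distance to that mode. Define
\[
W_1=\max\bigl\{0,\max_qF_q\bigr\},\qquad W=W_1+LB,
\]
where $L$ is an upper bound on $|\partial_aW_1|+|\pi_a|$ for all $a$.

Fix a point at which the coordinates of $y$ are distinct and $W_1$ and all the $F_q$ are differentiable. Almost every point qualifies. Let $a\in\{\Adv_k,\Sw_k\}$ be a move whose intended leader is the largest coordinate of $y$.

Suppose first that the top symbol of some register is not in $\M_k$. This is not the register of the intended leader. Under either move, that top symbol therefore has velocity one less than the symbol of $\M_k$ in the same register. So $\partial_aB\le\theta_a-1$, and the required inequality follows from the choice of $L$.

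From now on the three top symbols form $\M_k$. Then $\partial_aB=\theta_a$, and we must show that $\pi_a+\partial_aW_1\le0$. Since $D_k=0$ and $f_k\ge0$, we have $W_1=\max_qF_q$ at this point. If $q$ is any maximizer, then $W_1-F_q$ has a minimum here, so $\nabla W_1=\nabla F_q$. It suffices to find one maximizer $q$ with $\pi_a+\partial_aF_q\le0$.

\medskip\noindent\textbf{Step 4 (Advances).}
Let $a=\Adv_k$. Then $(\dot r_k,\dot r_{k+1},\dot r_{k+2})=(0,-1,1)$, so $\rho$ and $\xi_k$ are constant along the move. If $c^k\ne0$, then $z$ is constant too. By \eqref{eq:slope}, $\partial_aF_k=\partial_af_k\le-\pi_a$.

The gaps in $\M_k$ stay zero and all other gaps grow at rate $1$. For $q\ne k$ we have $\M_q\ne\M_k$, so $\partial_aD_q\ge1$. The choice of $\Lambda$ gives $\partial_aF_q\le-\pi_a$. Every $q$ thus satisfies the inequality.

\medskip\noindent\textbf{Step 5 (Switches).}
Let $a=\Sw_k$. Then $\pi_a=0$ and $r_{k+1}=0$. The $r_h$ and $z$ are constant along the move, and hence so is every $f_q$. The gap of $e=\iota(k+1)$ falls at rate at most $\kappa$. The gaps in $\M_k$ stay zero, and all others grow at rate $1$. We need a maximizer $q$ with $\partial_aD_q\ge0$. Take any maximizer $q$.

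If $e\notin\M_q$, then $\partial_aD_q\ge0$.

If $e$ is $\iota(q-1)$ or $\iota(q-2)$, then $q$ is congruent to $k+2$ or $k+3$ modulo $6$. Hence $\iota(q)\notin\M_k\cup\{e\}$, and $\partial_aD_q\ge\chi_q(-\kappa+\kappa)=0$.

Finally, let $e=\iota(q)$. Then $q\equiv k+1\pmod6$, so $r_q=0$, and $f_q\le f_{q-1}$ by \eqref{eq:handover}. We claim that $D_{q-1}\le D_q$. If $3\nmid q$, then $q=k+1$ and $D_{q-1}=0$. If $3\mid q$, then $\iota(q-3)=\iota(k-2)$ has gap zero, and
\[
D_{q-1}=g_{\iota(q-2)}+\kappa\,g_{\iota(q-1)}\le\kappa\bigl(g_{\iota(q-2)}+g_{\iota(q-1)}\bigr)\le D_q.
\]
So $q-1$ is also a maximizer. Since $e\notin\M_{q-1}$, the first case applies to it.
\end{proof}

\subsection{The separating game}\label{sec:game}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We ignore the normalization of utilities. Multiplying $u_L$ by a positive constant only changes the unit of time along paths, and multiplying $u_O$ scales all values alike.

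The learner has $N=n+4K+1$ actions. The \emph{test actions} $1,\dots,n$ all carry the symbol $\star$, and there is one further action for each symbol $i\ne\star$. The optimizer has an action for each of the $2P$ moves. Fix a small $\eps>0$. If the move $a$ has $z$-velocity $\dot z$, set
\[
u_L(a,i)=\nu^\eps(a)_i\quad(i\in I\setminus\{\star\}),\qquad u_L(a,j)=\nu^\eps(a)_\star+\eps^2\dot z_j\quad(j\text{ a test action}).
\]
For every learner action $b$, set
\[
u_O(a,b)=-L\theta_a+\begin{cases}-L'&\text{if the symbol of $b$ is not the intended leader of $a$,}\\ c^k_b&\text{if $a=\Adv_k$, $6\mid k$ and $b$ is a test action,}\\0&\text{otherwise.}\end{cases}
\]
The constant $L'$ is chosen below and does not depend on $\eps$. We will also add $2N+1$ further optimizer actions.

\medskip\noindent\textbf{Upper bound against $Q$.}
Map a score vector $X\in\R^N$ to a clock state as follows. Let $X'\in\R^n$ be the scores of the test actions, and set
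\[
y_i=X_i\ \ (i\ne\star),\qquad y_\star=\max X',\qquad z=\eps^{-2}X'.
\]
Let $\widehat W(X)=W(y,z)$. On each cone where $\argmax X'$ is fixed, the map $X\mapsto(y,\,z\bmod\R\one)$ agrees with a linear isomorphism. So Lemma~\ref{lem:potential} applies at almost every $X$.

When $X$ moves with velocity $v(a)$, the velocity of $y$ is $\nu(a)+O(\eps)$, and that of $z$ is $\dot z$ modulo $\R\one$. Therefore
\[
\nabla\widehat W(X)\cdot v(a)\le\partial_aW(y,z)+C_2\,\eps
\]
almost everywhere, with $C_2$ independent of $\eps$.

Let $\mu$ be the probability under $Q^N(X)$ that the learner's symbol is not the intended leader of $a$. By (F3) there is $L_0$, independent of $\eps$, such that the terms $c^k_b$ contribute at most $\pi_a(z)+1+L_0\mu$ in expectation. Thus, for $\eps\le1/C_2$,
\[
u_O(a,Q(X))+\nabla\widehat W(X)\cdot v(a)\le2+\bigl[\pi_a(z)-L\theta_a+\partial_aW(y,z)\bigr]-(L'-L_0)\mu.
\]
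If the intended leader is the largest coordinate of $y$, the bracket is nonpositive by Lemma~\ref{lem:potential}. Otherwise $\mu\ge\beta$ by (F2), and the bracket is at most a constant $C_3>0$ independent of $\eps$. With $L'=L_0+C_3/\beta$ we obtain
\begin{equation}\label{eq:verify}
u_O(a,Q(X))+\nabla\widehat W(X)\cdot v(a)\le2\qquad\text{for almost every }X.
\end{equation}

Now add an idle action with $v(a)=0$ and $u_O(a,\cdot)\equiv2$. Also add $2N$ actions whose vectors $v(a)$ are the signed unit vectors, and whose utility to the optimizer is minus the Lipschitz constant of $\widehat W$. All of them satisfy \eqref{eq:verify}. The game is now spanning. Every learner action is the unique best response to some action, so none is weakly dominated.

Given a path, Fubini's theorem shows that along almost every translate of it, \eqref{eq:verify} holds at almost every time. Integrate, and let the translation tend to zero. Since $Q$ is continuous and $\widehat W\ge0$, we get $w_Q(S,0)\le2+\widehat W(0)/S$. The idle action gives $V\ge2$. Hence $V=U^*=U_Q=2$.

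\medskip\noindent\textbf{Lower bound against $R$.}
Let $p(t)$ move linearly from $p^k$ to $p^{k+1}$ during the phase $\Adv_k$ and rest during $\Sw_k$. Consider the closed curve
\[
X_i(t)=\eps^{-2}y^\eps_i(t)\quad(i\ne\star),\qquad X'(t)=\eps^{-2}y^\eps_\star(t)\,\one+p(t).
\]
Its derivative in the phase of $a$ is $\eps^{-2}v(a)$. It is therefore traced by the closed path that plays each move for time $\eps^{-2}$.

Fix an interior time of a phase and let $\eps\to0$. Every action carrying the intended symbol leads all actions with other symbols by at least $\eps^{-1}-O(1)$. So the probability under $R$ of the penalty $L'$ tends to zero. In a phase $\Adv_k$ with $6\mid k$, the distribution $R^N(X(t))$ tends to $R^n(p^k)$ on the test actions. The optimizer's utilities for the moves do not depend on $\eps$. By bounded convergence, \eqref{eq:gain} and \eqref{eq:tolls}, the $R$-average of the path tends to
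\[
\frac1{2P}\Bigl(\sum_kc^k\cdot R(p^k)-L\sum_a\theta_a\Bigr)=3.
\]
Fix $\eps$ small enough that this average exceeds $5/2$. Then $U_R>5/2>U_Q$.

\medskip\noindent\textbf{Nearby games.}
Change every utility by at most a small $\zeta>0$. The game remains spanning, and \eqref{eq:verify} holds with $2+O(\zeta)$ on the right. By mixing each move with weight $O(\zeta)$ on other actions, the optimizer can reproduce its old velocity multiplied by $1-O(\zeta)$. He can thus trace the same closed curve, and its $R$-average changes by $O(\zeta)$. So $U_R>U_Q$ on an open set of games, and (iii) fails.
\end{proof}

\subsection{Consequences for standard algorithms}

\begin{corollary}\label{cor:exact}
A rule $R$ satisfies $U_R=U^*$ in every regular game if and only if it is a perturbed leader. For any other rule there is a spanning game in which every perturbed leader holds every adaptive optimizer to $VT+o(T)$, while a non-adaptive optimizer obtains $VT+\Omega(T)$ against $R$.
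\end{corollary}
\begin{proof}
One direction is Theorem~\ref{thm:blur}. For the other, let $Q$ be Multiplicative Weights. With Gumbel noise $\xi'$ we have $Q_{[\tau]}(x+\xi)=\E_{\xi'}\,Q_{[0]}(x+\xi+\tau\xi')$, so every blur of $Q$ is a perturbed leader. Now apply Theorems~\ref{thm:main}, \ref{thm:blur} and~\ref{thm:value}.
\end{proof}

\begin{corollary}\label{cor:examples}
The second statement of Corollary~\ref{cor:exact} applies to lazy gradient descent, to every Tsallis rule and to the log-barrier rule. Moreover, let $R$ be lazy gradient descent and let $Q$ be any rule that is fully mixed at all finite scores. Then $V=U_Q<U_R$ in some spanning game.
\end{corollary}
\begin{proof}
For a perturbed leader, condition on the noise and on a random tie-breaking order. The indicator that action $1$ wins is then a product of nonincreasing functions, one in each of $x_2,\dots,x_n$. So a mixed difference of $R_1$ in $l$ of these variables is zero or has sign $(-1)^l$.

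For lazy gradient descent, $R$ is Euclidean projection onto the simplex. At $x=(\frac13,0,x_3,x_4)$, with $(x_3,x_4)$ equal to $(\frac16,\frac16)$, $(\frac16,\frac12)$, $(\frac12,\frac16)$ and $(\frac12,\frac12)$, the values of $R_1$ are $\frac5{12},\frac13,\frac13$ and $\frac29$. The mixed second difference is $-\frac1{36}<0$. The log-barrier and Tsallis rules are not perturbed leaders on four actions \citep{HS02,KT19}; the appendix includes a verification.

For the last claim, note that $R^4$ gives some action probability zero at a finite score vector. If $R^4$ were a blur of a fully mixed $Q^4$, this would force $\tau=0$ almost surely, which we have just excluded.
\end{proof}

All perturbed leaders have the same value. The next corollary, proved in the appendix, shows that any other rule is essentially determined by its values.

\begin{corollary}\label{cor:equiv}
Two rules satisfy $U_Q=U_R$ in every regular game if and only if both are perturbed leaders, or there is a constant $\tau>0$ such that $R^N(x)=Q^N(x/\tau)$ for all $N$ and $x$.
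\end{corollary}

Our separating game has more learner actions than the test it encodes. We leave open how rules compare when the number of learner actions is fixed, and how large $U_R-U^*$ can be after normalization. Bandit algorithms such as EXP3 are not rules in our sense, and we do not know where they lie in this order.

\appendix
\section*{Appendix}

\subsection*{Proof of Lemma~\ref{lem:offset}}

By regularity, for every best-response set $J$ and every $w\in\R^J$, the optimizer can change the scores on $J$ by $w$ plus a multiple of $\one$ in time $O(\|w\|)$. We call this \emph{steering}.

\medskip\noindent\textbf{Part 1.}
Let $w$ be $w_Q$ or $w_*$, and let $u=\limsup_Sw(S,\xi)$. We show that $\liminf_Sw(S,0)\ge u$. This gives both the existence of $U_Q$ and the two displayed inequalities.

Take paths $x^S$ from $\xi$, along a sequence $S\to\infty$, whose averages tend to $u$. By the Arzel\`a--Ascoli theorem we may assume that $x^S(St)/S\to\gamma(t)$ uniformly on $[0,1]$. For $t>0$, the vector $\gamma(t)/t$ has the form $v(\alpha)$, so $J(t)=\argmax\gamma(t)$ is a best-response set.

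Call an interval $[a,b]\subset(0,1]$ with $a<b$ \emph{good} if $J(a)=J(b)\supseteq J(t)$ for all $t\in[a,b]$. We have $J(t')\subseteq J(t)$ for $t'$ near $t$, and only countably many $t$ are isolated in their level set of $J(\cdot)$. So all but countably many $t$ are endpoints of arbitrarily short good intervals. Fix $\eps>0$. By Vitali's covering theorem, finitely many disjoint good intervals $[a_i,b_i]$ cover all but measure $\eps$ of $[0,1]$. Write $J_i=J(a_i)$. By compactness there is $d>0$ such that, for every $i$ and $t\in[a_i,b_i]$, all coordinates of $\gamma(t)$ outside $J_i$ trail the maximum by at least $d$.

For an integer $m\ge1$, build a path from the origin as follows. Outside the intervals $[Sa_i,Sb_i]$, play the controls of $x^S$, holding each $m$ times as long. In place of $[Sa_i,Sb_i]$, play $m$ consecutive copies of its controls. Before each copy, steer until the scores on $J_i$ agree with $x^S(Sa_i)$ up to a multiple of $\one$.

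The estimates that follow are as $S\to\infty$, uniformly in $m$. Both $x^S(Sa_i)$ and $x^S(Sb_i)$ are within $o(S)$ of a constant on $J_i$. So the steering between two copies takes time $o(S)$. Before the first copy, the scores equal $m(x^S(Sa_i)-\xi)$ plus the displacement due to earlier steering. By induction over the finitely many $i$, the total steering time is $m\cdot o(S)$.

During copy $l$, at the moment corresponding to time $St$ of the original path, the scores divided by $S$ equal
\[
(m-l)\,\gamma(a_i)+(l-1)\,\gamma(b_i)+\gamma(t)+m\cdot o(1).
\]
Since $\gamma(a_i)$ and $\gamma(b_i)$ are constant on $J_i$, the actions outside $J_i$ trail by at least $dS/2$ when $S$ is large. The same holds on the original path, and on $J_i$ the two paths agree up to a multiple of $\one$. Their payoff rates therefore agree exactly in the case of $w_*$, and up to $o(1)$ in the case of $w_Q$ by (F1).

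The new path has length between $mS$ and $mS(1+o(1))$, and average at least $u-2\eps-o(1)$. Fix one large $S$. Given $S'$, take $m=\lceil S'/S\rceil$ and truncate the path at $S'$. This gives $\liminf_{S'}w(S',0)\ge u-3\eps$, and $\eps$ was arbitrary.

\medskip\noindent\textbf{Part 2.}
We show that $U_Q\ge U^*$. Take a path of length $1$ from the origin. Split it into finitely many steps, on the interior of each of which the control $\alpha_i$ and the set $J_i=\argmax x(t)$ are constant. Each $J_i$ is a best-response set. Let $j_i\in J_i$ maximize $u_O(\alpha_i,\cdot)$.

Hold each control $S$ times as long. Before step $i$, steer so that the total displacement due to steering, restricted to $J_i$, is $\sqrt S$ times the $j_i$-th unit vector plus a multiple of $\one$. By induction on $i$, this takes total time $O(\sqrt S)$. At each fixed interior point of step $i$, the action $j_i$ leads by at least $\sqrt S$ once $S$ is large. By (F1) and bounded convergence, the $Q$-average of the new path tends to the value of the original path in the control problem. \qed

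\subsection*{Proof of Lemma~\ref{lem:closure}}

Take $\beta$ and $\omega$ for $Q^n$, and choose $d>0$ with $\omega(d)<\beta/2$. We claim that if the $j$-th coordinate of $Q_{[\tau]}(u)$ exceeds $1-\beta/2$, then $u_j\ge u_i+d\tau$ for all $i\ne j$. This is clear for $\tau=0$. If it failed for some $\tau>0$, a change of at most $d$ in $u/\tau$ would put another action on top. That action would have probability more than $\beta/2$ at $u/\tau$, a contradiction.

Given $\eps>0$, choose a positive integer $Z$ such that $R_j(Ze_j)>1-\eps$ for all $j$, where $e_j$ is the $j$-th unit vector. Apply the hypothesis at these $n$ points. By Markov's inequality and the claim, for large $m$, with probability at least $1-2n\eps/\beta$,
\[
Z+2+\xi_{m,j}-\xi_{m,i}\ge d\,\tau_m\qquad\text{for all }i\ne j.
\]
On this event $\|\xi_m\|\le Z+2$ and $\tau_m\le(Z+2)/d$. This proves tightness.

Let $(\tau,\xi)$ be a weak limit point. Define $\bar q_j(\tau,u)=Q_j(u/\tau)$ for $\tau>0$, and $\bar q_j(0,u)=\one[j\in\argmax u]$. This function dominates the $j$-th coordinate of $Q_{[\tau]}(u)$, and it is upper semicontinuous by (F1). The portmanteau theorem gives $R_j(x')\le\E\,\bar q_j(\tau,x'+\xi)$ for every rational $x'$.

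Now fix $x\in\R^n$ and $j$. Let $x'\to x$ through rational points with $x'_j-x'_i<x_j-x_i$ for all $i\ne j$. If $j$ maximizes $x'+\xi$, then it is the unique maximizer of $x+\xi$. By continuity of $R$ and $Q$,
\[
R_j(x)\le\E\bigl[Q_j((x+\xi)/\tau);\ \tau>0\bigr]+\Pr\bigl[\tau=0,\ \argmax(x+\xi)=\{j\}\bigr].
\]
The right side is at most the $j$-th coordinate of $\E\,Q_{[\tau]}(x+\xi)$. Both this vector and $R(x)$ are probability vectors, so they are equal. \qed

\subsection*{Proof of Corollary~\ref{cor:equiv}}

The ``if'' direction follows from Theorem~\ref{thm:blur}. Conversely, suppose the values agree. By Theorem~\ref{thm:main}, each rule is a blur of the other. If $Q$ is a perturbed leader, so is $R$ by Corollary~\ref{cor:exact}. Otherwise some $Q^{n_0}$ is not a perturbed leader. Then no $Q^n$ with $n\ge n_0$ is one, as we see by sending the extra scores to $-\infty$. Fix such an $n$, and regard offsets modulo $\R\one$.

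Let the independent pairs $(\tau,\xi)$ and $(\tau',\xi')$ represent $R^n$ as a blur of $Q^n$ and $Q^n$ as a blur of $R^n$. Substitution shows that $(\tau'',\xi'')=(\tau\tau',\,\xi'+\tau'\xi)$ represents $Q^n$ as a blur of itself. Iterating $m$ times gives representations $(\tau_m,\xi_m)$ in which $\tau_m$ is a product of $m$ independent copies of $\tau''$. By Lemma~\ref{lem:closure} these are tight, and every limit point represents $Q^n$.

We use a standard consequence of the Kolmogorov--Rogozin inequality: if the i.i.d.\ steps of a real random walk are not almost surely zero, the probability that it lies in a given bounded interval tends to zero. Suppose $\tau''$ is not almost surely $1$. Then $\Pr[1/C<\tau_m<C]\to0$ for every $C>1$. (This is immediate if $\Pr[\tau''=0]>0$; otherwise take logarithms.) A limit point then has temperature zero, so $Q^n$ is a perturbed leader, a contradiction.

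Hence $\tau''=1$. Now $\xi_m$ is a sum of independent copies of $\xi''$, and tightness forces $\xi''=0$. By independence, $\tau$ and $\xi$ are deterministic, so $R^n(x)=Q^n((x+\xi)/\tau)$ with $\tau>0$.

By symmetry the same identity holds with $\xi$ replaced by any permutation $\tilde\xi$ of it. So $Q^n$ is invariant under translation by $w=(\xi-\tilde\xi)/\tau$, and $Q^n(lw)$ is uniform for all integers $l$. By (F1), $w\in\R\one$. As the coordinates of $w$ sum to zero, $w=0$. Thus $\xi\in\R\one$, and $R^n(x)=Q^n(x/\tau)$.

This identity passes to fewer actions by Definition~\ref{def:rule}. If two values of $n$ gave different constants $\tau$, then $Q^2$ would be invariant under a nontrivial dilation. By continuity at the origin it would be constant, contradicting (F1). \qed

\subsection*{The Tsallis and log-barrier rules}

We verify the known fact used in Corollary~\ref{cor:examples}. After rescaling, $\psi''(y)=y^{-p}$ with $1<p\le2$. On four actions write $y_i=F(x_i-\lambda)$, and treat the total mass $s=\sum_iy_i$ as an additional variable near $1$. Put $h_i=y_i^p$ and $G=\sum_ih_i$. Then $\partial_s=G^{-1}\sum_ih_i\partial_{y_i}$ and $\partial_{x_j}=h_j(\partial_{y_j}-\partial_s)$. It follows that $\partial_{x_j}(\phi/G)=-\partial_s(h_j\phi/G)$ for any function $\phi$ of the $y_i$ with $i\ne j$. Starting from $\partial_{x_2}y_1=-h_1h_2/G$, we get
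\[
\partial_{x_2}\partial_{x_3}\partial_{x_4}y_1=-\partial_s^2Z,\qquad Z=\frac{h_1h_2h_3h_4}G,\qquad\partial_s\ln Z=\frac p{G^2}\sum_iy_i^{p-1}(G-h_i).
\]
At $y=(\delta,\delta,\delta,1-3\delta)$, as $\delta\to0$, we have $(\partial_s\ln Z)^2=O(\delta^{2p-2})$ and $\partial_s^2\ln Z=-3p^2\delta^{p-1}(1+o(1))$. So $\partial_s^2Z<0$ for small $\delta$. The third mixed derivative of $y_1$ is then positive, which is impossible for a perturbed leader.

\end{document}
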